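# How Often Must Policy Gradient Methods Go Back On-Policy? Data Re-use, Adaptivity, and Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard global guarantee for the natural policy gradient (NPG) with a nonlinear policy class uses fresh on-policy data at each of its $T=\mathrm{poly}(1/\epsilon)$ steps, together with resets to an exploratory distribution. We ask how much of this any algorithm needs. Under the transfer error conditions of Agarwal, Kakade, Lee and Mahajan, $\sqrt T$ rounds of data collection are necessary and sufficient, up to logarithmic factors and the square root of the horizon $H$. When the conditions hold uniformly over states, the optimal number of rounds is $\widetilde\Theta(H)$. It is attained in polynomial time by an importance weighted NPG that uses $O(H\log|\mathcal A|\log(H/\epsilon))$ rounds and $\widetilde O(1/\epsilon^2)$ episodes. The main tool is an inequality that bounds the moments of a whole trajectory's importance weight by the regret accumulated since the data were collected. In both regimes, a learner without resets can need $2^{\Omega(H)}$ episodes.## 1 Introduction

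Practical policy optimization methods collect a batch of trajectories, take many gradient steps on it, and then collect another [Schulman et al., 2015, 2017]. The episodes in a batch can be run in parallel, but the batches cannot. The number of batches is therefore the sequential cost of interacting with the environment.

The theory of global convergence says little about this cost. Agarwal et al. [2021] proved that NPG with any smooth policy class competes with a comparator policy, provided that a regression problem transfers from the training distribution to that of the comparator. Their algorithm discards its data after every small step, and it relies on a well conditioned reset distribution. They close by asking what data re-use can achieve and whether exploration can replace the resets.

This work studies three questions: 1) how long a batch remains usable; 2) how many batches are needed by any algorithm, gradient based or not; and 3) whether the resets can be removed.

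### 1.1 Our Contributions

Let $H=1/(1-\gamma)$ and $\tau=H\log|\mathcal A|/\epsilon$. Let $\beta$ be the smoothness of the policy class, and let $W$ bound the update direction. Table 1 summarizes the results.

| Conditions | Rounds with re-use | Rounds needed by any learner with $n$ episodes |
|---|---|---|
| Transfer to one comparator | $O(\sqrt H\cdot\tau W\sqrt\beta)$ (Thm 4.1) | $\Omega(\tau W\sqrt\beta/\log^2 n)$ (Thm 6.2) |
| Transfer to every state | $O(H\log\lvert\mathcal A\rvert\log\frac H\epsilon)$ (Thm 5.1) | $\Omega(H\log\lvert\mathcal A\rvert\log\frac H\epsilon\,/\log n)$ (Thm 6.1) |

*Table 1: Rounds of data collection for an $\epsilon$-optimal policy. On-policy NPG uses $T\asymp\tau^2\beta W^2/\log|\mathcal A|$ rounds. The lower bounds cover budgets $n$ from a fixed polynomial up to $2^{\Omega(H)}$.*

**Upper bounds.** Smoothness alone gives a quadratic saving. Our main positive result reduces the dependence on $1/\epsilon$ to a logarithm when the conditions hold at every state. In that case, data from iteration $k$ remain usable until about iteration $(1+c/(H\log|\mathcal A|))k$, however far the parameters move in between. The number of rounds does not depend on the dimension, smoothness or conditioning of the class.

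**Lower bounds.** We build instances that NPG solves with polynomially many episodes, but on which no learner can use substantially fewer rounds than above. These bounds are information theoretic. Together, the two rows of Table 1 show a price for average case guarantees: asking for accuracy only under the comparator forces polynomially many rounds in $1/\epsilon$, even when the horizon is logarithmic.

**Resets.** On the same instances, a fully adaptive learner without resets can need $2^{\Omega(H)}$ episodes. This holds even though the approximation error at the NPG iterates is small in supremum norm.

## 2 Related Work

Importance weighting has long been used to re-use trajectories. Metelli et al. [2018] control the weights through Rényi divergences. Variance reduced methods assume that the weights have bounded variance, and relate this variance to the distance between parameters [Papini et al., 2018, Xu et al., 2019, Liu et al., 2020]. Section 4 follows that idea. Section 5 does not use distances between parameters to control the weights. It combines the lemma of Khas'minskii [1959] with the performance difference lemma [Kakade and Langford, 2002] and the regret argument of Even-Dar et al. [2009] and Agarwal et al. [2021].

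For smooth classes with a non-degenerate Fisher matrix, $\widetilde O(1/\epsilon^2)$ samples are known to suffice, using polynomially many on-policy updates [Fatkhullin et al., 2023, Mondal and Aggarwal, 2024]. Logarithmically many updates suffice for tabular and log-linear classes, using growing step sizes [Xiao, 2022, Yuan et al., 2023]. Those analyses do not cover general smooth classes, where the linearization is only locally accurate. Barua and Khodadadian [2026] give an iteration lower bound for tabular NPG itself.

Lower bounds of order $H$ on the number of deployments are known without resets, where they come from exploration [Huang et al., 2022]. Johnson et al. [2024] prove an $\Omega(\log\log d)$ bound on the number of batches under linear realizability. Hardness for a single batch was shown by Wang, Foster and Kakade [2021] and Jia et al. [2024]. In contrast, one batch of trajectories suffices if *every* policy has linear action values and is covered by the data [Tkachuk et al., 2024, Zheng, 2026]. Linear action values for every policy also make resets statistically unnecessary [Weisz et al., 2023, Mhammedi, 2024]. Other separations between access models appear in Wang, Wang and Kakade [2021] and Krishnamurthy et al. [2025].

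Releasing one secret per round is a standard device in parallel lower bounds [Nemirovski, 1994]. The difficulty here is to do so while the advantage function stays in the span of well conditioned score features.

## 3 Setting

We consider a finite MDP with rewards in $[0,1]$, discount $\gamma$, start distribution $\rho$, and $|\mathcal A|\ge2$ actions. We write $V^\pi,Q^\pi,A^\pi$ for the value, action value and advantage functions. Fix $\epsilon\in(0,1]$. A policy is $\epsilon$-optimal if $V^\pi(\rho)\ge V^\star(\rho)-\epsilon$. The performance difference lemma states that

$$V^{\pi'}(s)-V^\pi(s)=\mathbb E^{\pi'}_s\sum_{h\ge0}\gamma^hA^\pi(s_h,a_h).\tag{1}$$

**Policy classes.** The class is $\{\pi_\theta:\theta\in\mathbb R^d\}$, and $\theta=0$ gives the uniform policy. We assume that $\log\pi_\theta(a|s)$ is $\beta$-smooth, and that $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$ has norm at most $B$. For a state-action distribution $\upsilon$, let

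$$L(w;\theta,\upsilon)=\mathbb E_\upsilon(A^{\pi_\theta}-w\cdot\psi_\theta)^2,\qquad \Sigma^\theta_\upsilon=\mathbb E_\upsilon\psi_\theta\psi_\theta^\top .$$

The bounds $B,\beta,W,\kappa$ are taken to be at least $1$. The letters $c,C$ denote absolute constants.

**Episodes and rounds.** An episode starts from $\rho$ or from a state-action reset distribution $\nu$, and may be stopped at any time. At the start of a *round*, the learner chooses a list of episodes and their behavior policies, using the data from earlier rounds. A behavior policy may lie outside the class and may depend on the history of its own episode.

**Sampling advantages.** We use the sampler of Agarwal et al. [2021]. Given $(s,a)$, draw a uniform sign $\sigma$. If $\sigma=1$, play $a$ and then follow $\bar\pi$. Otherwise follow $\bar\pi$ from $s$. Stop with probability $1-\gamma$ after each step, and let $G$ be the undiscounted return. Let $\varrho$ be the product of $\pi/\bar\pi$ over the actions drawn from $\bar\pi$. Then

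$$\mathbb E[2\sigma\varrho G]=A^\pi(s,a),\qquad \mathbb E G^4\le24H^4.\tag{2}$$

The second bound holds because $G$ is at most a geometric variable with mean $H$.

**The NPG guarantee.** NPG [Kakade, 2001] starts at $\theta^{(0)}=0$ and sets $\theta^{(k+1)}=\theta^{(k)}+\eta w^{(k)}$, with $\|w^{(k)}\|_2\le W$. Let $d^{(k)}$ be the discounted state-action distribution of $\pi^{(k)}$ started from $\nu$. Let $w_\star^{(k)}$ minimize $L(\cdot\,;\theta^{(k)},d^{(k)})$ over the ball of radius $W$.

**Assumption 3.1 (Transfer to one comparator).** Let $d^\star$ be the discounted state-action distribution of a comparator $\pi^\star$ started from $\rho$. For all $k<T$:

1. $\mathbb E[L(w^{(k)};\theta^{(k)},d^{(k)})-L(w_\star^{(k)};\theta^{(k)},d^{(k)})\mid\theta^{(k)}]\le\epsilon_{\rm stat}$.
2. $\mathbb E\,L(w_\star^{(k)};\theta^{(k)},d^\star)\le\epsilon_{\rm bias}$.
3. $\mathbb E\sup_v\, (v^\top\Sigma^{\theta^{(k)}}_{d^\star}v)/(v^\top\Sigma^{\theta^{(k)}}_\nu v)\le\kappa$.

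**Theorem 3.1 (Agarwal et al. [2021], Theorem 6.2 of the arXiv version).** Under Assumption 3.1, with $\eta=\sqrt{2\log|\mathcal A|/(\beta W^2T)}$,

$$\mathbb E\min_{k<T}\{V^{\pi^\star}(\rho)-V^{(k)}(\rho)\}\le HW\sqrt{\frac{2\beta\log|\mathcal A|}{T}}+\sqrt{\kappa H^3\epsilon_{\rm stat}}+H\sqrt{\epsilon_{\rm bias}}.\tag{3}$$

When using this theorem we take $T=\lceil8\beta W^2H^2\log|\mathcal A|/\epsilon^2\rceil$. The first term of (3) is then at most $\epsilon/2$, and

$$\eta T\le5\tau,\qquad \eta\le1/(\beta W^2).\tag{4}$$

Our second regime replaces $d^\star$ by an arbitrary state-action pair and fits under $\nu$.

**Assumption 3.2 (Transfer to every state).** At the parameter $\theta$:

1. Some minimizer $w_\theta$ of $L(\cdot\,;\theta,\nu)$ over $\mathbb R^d$ satisfies $\|w_\theta\|_2\le W$ and $\|A^{\pi_\theta}-w_\theta\cdot\psi_\theta\|_\infty\le1/(16\tau)$.
2. $(v\cdot\psi_\theta(s,a))^2\le\kappa\,v^\top\Sigma_\nu^\theta v$ for all $v,s,a$.

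Part 2 holds with $\kappa=B^2/\lambda_{\min}(\Sigma^\theta_\nu)$. Like Assumption 3.1, this assumption is required only at the iterates.

## 4 Warmup: A Quadratic Saving from Smoothness

**Theorem 4.1.** The $T$ steps of NPG can be run with $NT$ episodes, collected in $O(\sqrt H\,\tau W\sqrt\beta)$ rounds, so that part 1 of Assumption 3.1 holds with $\epsilon_{\rm stat}=O(BW(BW+H)/\sqrt N)$. Hence (3) holds whenever parts 2 and 3 do.

**Proof:** Let $\|v\|_2\le r:=(20\beta H)^{-1/2}$, $\bar\pi=\pi_\theta$ and $\pi=\pi_{\theta+v}$. Two applications of smoothness give, at every state,

$$\sum_a\bar\pi\,(\pi/\bar\pi)^4\le e^{2\beta r^2}\sum_a\bar\pi\,e^{4v\cdot\psi_\theta}\le e^{10\beta r^2}\sum_a\pi_{\theta+4v}=e^{1/(2H)}.$$

Start from $\nu$, follow $\bar\pi$ for a geometric time to obtain $(s,a)$, and then run the advantage sampler. Let $\varrho$ include the actions of both phases. A geometric variable $\Lambda$ with mean $H$ satisfies $\mathbb Ee^{\Lambda/(2H)}\le2$, so $\mathbb E\varrho^4\le4$.

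With $\psi=\psi_{\theta+v}(s,a)$, the vector $2\varrho(w\cdot\psi-2\sigma G)\psi$ is an unbiased gradient of the on-policy loss of $\pi$. By (2) and Cauchy–Schwarz, its second moment is at most $\Gamma^2=CB^2(BW+H)^2$. Averaged projected stochastic gradient descent with $N$ such samples has expected excess risk $O(W\Gamma/\sqrt N)$ [Nemirovski et al., 2009].

Split the iterations into blocks of length $\lceil r/(\eta W)\rceil$. At the start of a block, collect $N$ separate episodes for each of its iterations. All iterates in the block are within distance $r$ of the first. There are at most $1+\eta TW/r$ blocks, and (4) completes the proof. ∎

One more round of Monte Carlo evaluation identifies a nearly best iterate.

## 5 Logarithmically Many Rounds

### 5.1 Regret Controls Importance Weights

The following lemma concerns any two policies with full support.

**Lemma 5.1 (Moments of trajectory weights).** Let $\ell=\log(\pi/\bar\pi)$. Suppose that

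$$\mathbb E_s^{\pi'}\sum_{h\ge0}\gamma^h\ell(s_h,a_h)\le\alpha<\tfrac13$$

for every stationary policy $\pi'$ and every state $s$. Then a geometrically stopped rollout of $\bar\pi$, from any state or state-action pair, satisfies $\mathbb E\varrho^4\le1/(1-3\alpha)$.

**Proof:** Define $m(s)=\log\sum_a\pi(a|s)e^{3\ell(s,a)}$ and the policy $\tilde\pi=\pi e^{3\ell-m}$. Jensen's inequality gives $m\ge3\,\mathrm{KL}(\pi\|\bar\pi)\ge0$. Also,

$$0\le\mathrm{KL}(\tilde\pi\|\pi)=3\,\mathbb E_{a\sim\tilde\pi}\ell-m.$$

Applying the hypothesis to $\tilde\pi$ shows that $\mathbb E^{\tilde\pi}_s\sum_h\gamma^hm(s_h)\le3\alpha$ for every $s$.

Let $Z$ be the sum of $m(s_h)$ over the stopped rollout. Since $\bar\pi e^{4\ell}=\tilde\pi e^m$, we have $\mathbb E_s^{\bar\pi}\varrho^4=\mathbb E_s^{\tilde\pi}e^Z$. Since $m\ge0$,

$$Z^j\le j!\sum_{h_1\le\dots\le h_j}m(s_{h_1})\cdots m(s_{h_j}).$$

Sum out the last index using the Markov property, and repeat. This gives $\mathbb E_s^{\tilde\pi}Z^j\le j!(3\alpha)^j$, and the exponential series yields the bound. For a rollout from a state-action pair, condition on the first transition. ∎

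For two NPG iterates, $\ell$ is approximately a sum of advantage functions. By (1), the hypothesis of Lemma 5.1 then becomes a bound on suboptimality, and this bound improves as the run proceeds.

**Lemma 5.2 (Lifetime of a batch).** Suppose $\pi^{(0)}$ is uniform, $\eta k\le4\tau$, and for all $j<k$,

$$\log\frac{\pi^{(j+1)}}{\pi^{(j)}}=\eta\,(A^{(j)}+e_j),\qquad\|e_j\|_\infty\le\delta:=\frac1{4\tau}.\tag{5}$$

Then:

1. $\|V^\star-V^{(k)}\|_\infty\le3H\log|\mathcal A|/(\eta k)$ if $k\ge1$.
2. If $u\le k$ and
$$\eta(k-u)\le\frac{\log|\mathcal A|+\eta u}{42H\log|\mathcal A|},\tag{6}$$
then the weight of $\pi^{(k)}$ on a rollout of $\pi^{(u)}$ satisfies $\mathbb E\varrho^4\le2$ from every start.

**Proof:** Fix a state and let $D=\pi^{(j+1)}-\pi^{(j)}$ there. By (5) and Pinsker's inequality,

$$\sum_a\pi^{(j+1)}A^{(j)}=\frac1\eta\sum_aD\log\frac{\pi^{(j+1)}}{\pi^{(j)}}-\sum_aDe_j\ge\frac{\|D\|_1^2}\eta-\delta\|D\|_1\ge-\frac{\eta\delta^2}4 .$$

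By (1), $V^{(j+1)}\ge V^{(j)}-H\eta\delta^2/4$ at every state.

Summing (5) gives $\sum_{j<k}A^{(j)}\le\log|\mathcal A|/\eta+k\delta$ pointwise. Applying (1) with an optimal policy,

$$\sum_{j<k}(V^\star-V^{(j)})\le H(\log|\mathcal A|/\eta+k\delta).$$

Combining these two facts and using $\eta k\delta\le1$,

$$V^\star-V^{(k)}\le H\Big(\frac{\log|\mathcal A|}{\eta k}+\delta+\frac{\eta k\delta^2}4\Big)\le\frac{H(\log|\mathcal A|+5/4)}{\eta k}.$$

This proves part 1. The same bound holds at each earlier iterate, so

$$\|V^\star-V^{(j)}\|_\infty+H\delta\le\min\Big\{2H,\frac{5H\log|\mathcal A|}{\eta j}\Big\}\le\frac{7H\log|\mathcal A|}{\log|\mathcal A|+\eta j}.$$

Now let $\ell=\log(\pi^{(k)}/\pi^{(u)})$. For any $\pi'$ and $s$, equations (5), (1) and (6) give

$$\mathbb E_s^{\pi'}\sum_h\gamma^h\ell\le\eta\sum_{j=u}^{k-1}\big(V^{\pi'}(s)-V^{(j)}(s)+H\delta\big)\le\frac16.$$

Part 2 follows from Lemma 5.1. ∎

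### 5.2 NPG with Data Re-use

**Algorithm 1.** The inputs are an accuracy $\zeta\le1/(16\tau)$ and a failure probability $p$. Set

$$T=\Big\lceil\frac{128\tau\beta W^2}\zeta\Big\rceil,\quad\eta=\frac{4\tau}T,\quad M=\frac{20\sqrt\kappa H^2}\zeta,\quad\lambda=\frac{\zeta^2}{100\kappa W^2},$$

$$N=\Big\lceil \frac{C\kappa^{3/2}H^2d}{\zeta^2}\log\frac{dB\beta W}{\zeta p}\Big\rceil .$$

Start at $\theta^{(0)}=0$. For $k=0,\dots,T-1$:

1. If $k=0$ or (6) fails, set $u=k$ and collect a new batch. The batch consists of $N$ pairs $(s_i,a_i)\sim\nu$, each with one run of the advantage sampler under $\pi^{(u)}$.
2. Let $\varrho_i$ be the weight of $\pi^{(k)}$ on episode $i$ of the current batch. Set $Y_i=2\sigma_i\min\{\varrho_iG_i,M\}$, and compute
$$\hat w^{(k)}=\arg\min_w\ \frac1N\sum_i\big(w\cdot\psi_{\theta^{(k)}}(s_i,a_i)-Y_i\big)^2+\lambda\|w\|_2^2 .$$
3. Let $\theta^{(k+1)}$ be $\theta^{(k)}+\eta\hat w^{(k)}$, rounded to the grid $\frac{\eta\zeta}{B\sqrt d}\mathbb Z^d$.

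Every step in a round uses the same episodes. The rounding lets us handle the resulting dependence by a union bound.

**Theorem 5.1.** Algorithm 1 uses at most

$$1+44H\log|\mathcal A|\,\log(1+4H/\epsilon)$$

rounds. With probability at least $1-p$, if its iterates satisfy Assumption 3.2, then $V^{(T)}(s)\ge V^\star(s)-\epsilon$ for every state $s$.

For $\zeta=1/(16\tau)$, the algorithm uses $\widetilde O(d\kappa^{3/2}H^5/\epsilon^2)$ episodes, with only logarithmic dependence on $B,\beta,W$ and $|\mathcal A|$. Its running time is polynomial, given the ability to sample from $\pi_\theta$ and to evaluate $\pi_\theta$ and $\psi_\theta$.

### 5.3 Analysis

We need one regression bound, which is proved in Appendix A.

**Lemma 5.3.** Fix $\theta$ satisfying Assumption 3.2. Fix a behavior policy under which the weight of $\pi_\theta$ satisfies $\mathbb E\varrho^4\le2$ from every start. If $N\ge C\kappa^{3/2}H^2(d+\log(1/p'))/\zeta^2$, then with probability at least $1-p'$, Step 2 at $\theta$ returns $\hat w$ with

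$$\|(\hat w-w_\theta)\cdot\psi_\theta\|_\infty\le\zeta,\qquad\|\hat w\|_2\le7W.\tag{7}$$

**Proof (of Theorem 5.1):** Each new round multiplies $\log|\mathcal A|+\eta u$ by more than $1+1/(42H\log|\mathcal A|)$. Since $\eta u\le4\tau$, the bound on the number of rounds follows.

Condition on the history at the start of a round. Consider the grid points of norm at most $32\tau W$ that satisfy the hypotheses of Lemma 5.3 for this round's behavior policy. This set is fixed before the batch is drawn, and the logarithm of its size is $O(d\log(dB\beta W/\zeta))$. By a union bound, with probability at least $1-p$, (7) holds at all such points in all rounds. We work on this event.

Suppose that (5) holds for $j<k$, that $\|\theta^{(k)}\|_2\le8\eta Wk$, and that $\theta^{(k)}$ satisfies Assumption 3.2. Step 1 enforces (6), so Lemma 5.2 gives the required moment bound. Hence (7) holds at $\theta^{(k)}$.

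The rounding error is at most $\eta\zeta/B$, so the step has length at most $8\eta W$. The errors from approximation, estimation, rounding and curvature add up to

$$\|e_k\|_\infty\le\frac1{16\tau}+\zeta+\zeta+32\beta\eta W^2\le\frac1{4\tau}.$$

This closes the induction. Part 1 of Lemma 5.2 at $k=T$ gives suboptimality at most $3\epsilon/4$. ∎

**Remark 5.1.** On the event above, (7) holds at step $k$ as soon as $\theta^{(0)},\dots,\theta^{(k)}$ satisfy Assumption 3.2. We use this in Section 6.3.

## 6 Lower Bounds: Rounds and Resets

Consider a family of MDPs with common state and action spaces, rewards, discount, $\rho$, $\nu$ and policy class, all known to the learner. Call the family *$(R,K)$-hard* if the following holds. Any learner with at most $n$ episodes that either uses fewer than $R$ rounds, or starts every episode from $\rho$, returns an $\epsilon$-optimal policy with probability at most $(n+2)2^{-K}$ on some member of the family. The output policy is unrestricted.

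In this section $|\mathcal A|$ is even and $K$ is an integer.

**Theorem 6.1 (Transfer to every state).** Let $C\log\tau\le K\le cH$. There is an $(R,K)$-hard family with

$$R=\Omega\Big(\frac{H\log|\mathcal A|\,\log(H/\epsilon)}K\Big)$$

and $d,B,\beta,W,\kappa\le\mathrm{poly}(\tau)$. On every member, with probability at least $1-p$, Algorithm 1 with a suitable $\zeta=1/\mathrm{poly}(\tau)$ satisfies Assumption 3.2 at all iterates and returns an $\epsilon$-optimal policy.

**Theorem 6.2 (Transfer to one comparator).** Let $\Delta\in(0,1]$ and $C\log(\tau/\Delta)\le K\le cH$. There is an $(R,K)$-hard family with $\beta W^2=\Theta(K^4/\Delta^2)$,

$$R=\Omega(\tau/\Delta)=\Omega(\tau W\sqrt\beta/K^2),$$

and $d,B,\kappa\le\mathrm{poly}(\tau/\Delta)$. On every member, every run of NPG with sufficiently small $\epsilon_{\rm stat}=1/\mathrm{poly}(\tau/\Delta)$ satisfies Assumption 3.1 for an optimal comparator, and the right side of (3) is at most $\epsilon$.

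Taking $K\asymp\log n$ gives Table 1. Taking $K\asymp H$ shows that removing the resets raises the number of episodes from polynomial to $2^{\Omega(H)}$, already with two actions.

### 6.1 Relay MDPs

A *prize* of value $q\le H$ is an absorbing state with reward $(1-\gamma)q$. The *sink* is the prize of value $0$. All other rewards are zero. At a *binary* state, half of the actions act as $+$ and half as $-$.

A *ladder* of length $L$ with $J$ choices has states $c_L,\dots,c_1$. At each state, one choice advances and the others lead to the sink. Advancing from $c_1$ leads to an exit. The *timer* $\mathsf T(q)$ is a ladder of length $\lfloor H/2\rfloor$ with $|\mathcal A|$ choices, whose exit is a prize of value $q$.

A *tree with key* $y\in\{\pm\}^K$ has one binary state for each word of length less than $K$. Each action appends a letter. After $K$ actions, the agent moves to the exit if it has spelled $y$, and to the sink otherwise.

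A *relay MDP* is indexed by keys $y_1,\dots,y_R\in\{\pm\}^K$. We fix $y_0=(+,\dots,+)$. It has three parts:

- **The clock.** This is a binary state at which $+$ leads to a prize of value $1/\gamma$ and $-$ leads to the sink.
- **Stages $j=1,\dots,R$.** For each $i\le K$ there is a binary decision state $D_{j,i}$. Each choice $b$ there leads to its own tree with key $y_{j-1}$. The exit distribution of that tree is supported on timers and prizes, and depends only on $j$ and on whether $b=y_{j,i}$.
- **Stage $R+1$.** This is one tree with key $y_R$ and exit $\mathsf T(q_\star)$, where $q_\star\ge8\epsilon$. The distribution $\rho$ is concentrated at its root.

The distribution $\nu$ is supported on the clock and the decision states, with uniform actions.

**Lemma 6.1.** The family of relay MDPs is $(R,K)$-hard.

**Proof:** Draw the keys independently and uniformly. Consider a modified environment in which, during round $k$, all trees in stages $j>k$ lead only to the sink. Its data through round $k$ depend only on $y_1,\dots,y_k$.

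In round $k$, the word spelled by an episode in a stage $j>k$ is therefore independent of $y_{j-1}$. It equals that key with probability $2^{-K}$. So the true and modified interactions can be coupled to agree except with probability $n2^{-K}$.

After fewer than $R$ modified rounds, the output policy is independent of $y_R$. By Markov's inequality, the chance that it spells $y_R$ with probability at least $1/2$ is at most $2\cdot2^{-K}$. An $\epsilon$-optimal policy must do so, because $V^\star(\rho)=\gamma^{K+\lfloor H/2\rfloor}q_\star\ge2\epsilon$.

If all episodes start from $\rho$, use the same argument with the last tree always leading to the sink. ∎

### 6.2 Compatible Policies on Ladders and Trees

It remains to give a policy class for which NPG succeeds. At each non-absorbing state, our policies give one choice a logit $f(\theta)$ and give the others logit $0$. At prizes they are uniform. Let $\Delta Q$ be the action value of the distinguished choice minus the common action value of the others. Both $A^{\pi_\theta}$ and $\psi_\theta$ are multiples of the centered indicator of that choice, so

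$$|A^{\pi_\theta}-w\cdot\psi_\theta|\le|\Delta Q-w\cdot\nabla f|.\tag{8}$$

We call the right side the *residual*. Also, $\|\psi_\theta\|\le\|\nabla f\|$ and $\|\nabla^2\log\pi_\theta\|\le\|\nabla f\|^2+\|\nabla^2f\|$.

On a ladder, given an input $u\in\mathbb R$, give the advancing choice at $c_h$ the logit $x_h(u)$, where

$$x_1=\gamma u,\qquad x_{h+1}=\gamma\log\frac{e^{x_h}+J-1}J .$$

Let $P(u)$ be the probability of reaching the exit from $c_L$. Let $\Phi(u)=\gamma^L\int_0^uP$.

**Lemma 6.2.** Let $L\le H/2$.

1. If the exit has value $e$, then $\Delta Q=x_h'(u)e$ at $c_h$, and the value of $c_L$ is $\Phi'(u)e$.
2. The functions $x_h$ and $\Phi$ vanish at $0$, and their first two derivatives lie in $[0,1]$.
3. There is $u^\circ\in[\log(J^L-1),\,2\log(J^L-1)]$ such that:
   - for $0\le u\le u^\circ$, $P(u)\le e^{-(u^\circ-u)/2}$ and $\Phi(u)\le2e^{-(u^\circ-u)/2}$;
   - for $u\ge u^\circ$, $1-P(u)\le e^{-(u-u^\circ)/2}$ and $\Phi(u)\ge(u-u^\circ)/4$.

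**Proof:** Let $p_h$ be the probability of advancing at $c_h$. The recursion gives $x_h'=\gamma^h\prod_{i<h}p_i$, which proves part 1. Since $(\log p_h)'=(1-p_h)x_h'$,

$$(\log P)'=\sum_{h=1}^L\gamma^h(1-p_h)\prod_{i<h}p_i\in[\gamma^L(1-P),\,1-P].$$

This identity and its versions for shorter ladders prove part 2. As $\gamma^L\ge1/2$, it also shows that $\log\frac P{1-P}$ has slope in $[1/2,1]$. This function equals $-\log(J^L-1)$ at $0$. Let $u^\circ$ be its zero. Part 3 follows by integration. ∎

From now on, $\Phi$ and $u^\circ$ refer to the timers, so $u^\circ=\Theta(H\log|\mathcal A|)$.

**The parameters.** We take $\theta=(t,z)$, of dimension $d=1+RK$. The logit of $+$ is $t$ at the clock and $z_{j,i}$ at $D_{j,i}$. Define

$$w_\theta=\big(1,\ (\Delta Q(D_{j,i}))_{j,i}\big).$$

This vector fits the advantages exactly on the support of $\nu$. The matrix $\Sigma_\nu^\theta$ is diagonal, and each entry is at least a quarter of the mass of the corresponding state.

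The timer $\mathsf T(q)$ receives the input $qt$. By Lemma 6.2, its value is $\frac d{dt}\Phi(qt)$, and its residuals under $w_\theta$ vanish.

**Reading a key.** Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a word $v$, let $g_v(z)=\prod_{i\le|v|}S(v_iz_i)$. Then $\|\nabla g_v\|\le C\sqrt K$ and $\|\nabla^2g_v\|\le CK$.

In a tree of stage $j$, at the node $v$ with $h$ letters remaining, the logit of $+$ is

$$(g_{v+}-g_{v-})(z_{j-1}/s_{j-1})\cdot X_h(\theta).\tag{9}$$

The scales $s_j$ and amplitudes $X_h$ are chosen below. In stage $1$, the argument of $g$ is the all-ones vector.

Say that key $j$ is *read* if $y_{j,i}z_{j,i}\ge s_j$ for all $i$. Key $0$ is always read. When a tree's key is read, the first factor of (9) has zero gradient. It equals the next letter of the key at prefixes of the key, and is zero elsewhere.

A tree has *input* $\xi(\theta)$ if $X_h=x_h(\xi)$, using the ladder with $L=K$ and $J=2$. If its exit has value $e$, then its residuals under any $w$ are at most

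$$|e-w\cdot\nabla\xi|\quad\text{if its key is read},\tag{10}$$

$$e+\|w\|\big(C\sqrt K\,|\xi|/s_{j-1}+\|\nabla\xi\|\big)\quad\text{in all cases}.\tag{11}$$

For (10), the prefixes of the key form a ladder, and both $\Delta Q$ and $\nabla f$ vanish at the other nodes. For (11), all action values in the tree lie in $[0,e]$.

To make the derivative bounds hold on all of $\mathbb R^d$, we truncate the arguments of the tree inputs. Fix a smooth compactly supported $\phi$ that is the identity on $[-1,1]$. Inside each $\xi$, replace $t$ by $10\tau\,\phi(t/(10\tau))$, and replace each $z_{j,i}$ by $10H\tau\,\phi(z_{j,i}/(10H\tau))$. This has no effect on the runs considered below.

### 6.3 Proof of Theorem 6.1

Each stage will go through three phases as $t$ increases. First, an early timer makes its trees valuable, and the policy learns to pass them. Next, the tree logits become coupled to the decision logit. Finally, a late timer makes the correct decision better than the wrong one, which writes the next key into $z$. Because of this order, the unknown part of the advantage inside a tree can always be measured at a decision state.

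**Construction.** Let $\nu$ be uniform on its support and let $s_j=1$. Set

$$\omega=40K/u^\circ\le1,\qquad q_l=He^{-3l\omega},\qquad t_m=(u^\circ/H)e^{m\omega}.$$

Let $R$ be the largest integer with $q_{2R+1}\ge8\epsilon$, and set $q_\star=q_{2R+1}$. Then $R$ has the claimed order. Since $q_lt_m=u^\circ e^{(m-3l)\omega}$, Lemma 6.2 shows that the timer $\mathsf T(q_l)$ is:

- *off* for $0\le t\le t_{3l-1}$, meaning $\Phi'(q_lt)\le e^{-10K}$ and $\Phi(q_lt)\le2e^{-10K}$;
- *on* for $t\ge t_{3l+1}$, meaning $\Phi(q_lt)\ge10K$.

Consider the tree that follows choice $b$ at $D_{j,i}$. With probability $1/2$, its exit is the early timer $\mathsf T(q_{2j-1})$. Otherwise its exit is the late timer $\mathsf T(q_{2j})$ if $b=y_{j,i}$, and the sink if not. Write

$$E_j(t)=\tfrac12\Phi(q_{2j-1}t),\qquad F_j(t)=\tfrac12\Phi(q_{2j}t),\qquad\bar\gamma=\gamma^{K+1}\in[\tfrac12,1].$$

The exit value is then

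$$e_b=E_j'+\tfrac12F_j'+\tfrac12by_{j,i}F_j' .$$

Let $\chi_j(t)$ be a rescaled copy of $S$ that rises from $0$ to $1$ on $[t_{6j-2},t_{6j-1}]$. This interval has length at least $1/H$, so $|\chi_j'|\le CH$. Give the tree the input

$$\xi_b=E_j(t)+\tfrac12F_j(t)+\frac{b\,\chi_j(t)\,z_{j,i}}{2\bar\gamma}.$$

The last tree has input $\Phi(q_\star t)$.

This policy class does not depend on the keys, and it is uniform at $\theta=0$. It has $B,\beta\le\mathrm{poly}(\tau)$, and we may take $W=H\sqrt d$ and $\kappa=4dB^2$. Only the approximation error remains to be checked.

**Lemma 6.3.** Suppose $0\le t\le10\tau$ and $|z_{j,i}-\bar\gamma y_{j,i}F_j(t)|\le\iota\le1$ for all $j,i$. Then:

1. $|\Delta Q(D_{j,i})-\bar\gamma y_{j,i}F_j'(t)|\le2He^{-K}$ for all $j,i$.
2. $\|A^{\pi_\theta}-w_\theta\cdot\psi_\theta\|_\infty\le\mathrm{poly}(\tau)(\iota+e^{-K})$.

**Proof:** If $t\ge t_{6j+1}$, then $F_j\ge5K$, so key $j$ is read. Fix $j\le R$ and $i$.

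Suppose first that $t\le t_{6j-4}$. Both timers of stage $j$ are off and $\chi_j=0$. So $e_b$, $F_j'$, $\xi_b$ and $\|\nabla\xi_b\|$ are all at most $He^{-10K}$. This gives part 1, and (11) bounds the residuals in this stage.

Now let $t\ge t_{6j-4}$, so that key $j-1$ is read. If $P_b$ is the probability of passing the tree after choice $b$, then

$$\Delta Q(D_{j,i})=\bar\gamma(P_+e_+-P_-e_-),\qquad e_+-e_-=y_{j,i}F_j'.$$

For $t\le t_{6j-2}$ we have $\chi_j=0$, so $P_+=P_-$. The late timer is off, and part 1 follows. For $t\ge t_{6j-2}$ the early timer is on, so

$$\xi_b\ge E_j-\iota/(2\bar\gamma)\ge4K.$$

The threshold in Lemma 6.2 for the binary ladder of length $K$ is at most $2K$. Hence $1-P_b\le e^{-K}$, and part 1 follows again.

By (10), the residuals in these trees are at most

$$|\chi_j'z_{j,i}|+|\Delta Q(D_{j,i})-\bar\gamma y_{j,i}F_j'|+(1-\chi_j)F_j'.$$

Part 1 bounds the middle term. The other two vanish unless $t\le t_{6j-1}$. In that case the late timer is off, so $|z_{j,i}|\le\iota+e^{-10K}$ and $F_j'\le He^{-10K}$.

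For the last tree, use (11) when $t\le t_{6R+2}$, where its timer is off. For larger $t$ its key is read, and (10) is zero. Part 2 now follows from (8). ∎

**The iterates stay in this region.** Work on the event of Remark 5.1. Suppose the iterates up to $\theta^{(k)}$ satisfy both Assumption 3.2 and the hypothesis of Lemma 6.3.

Apply (7) at the clock and the decision states. It shows that each coordinate of $\hat w^{(k)}$ is within $2\zeta$ of the corresponding coordinate of $w_{\theta^{(k)}}$. After rounding, each coordinate of the step is within $3\eta\zeta$ of that of $\eta w_{\theta^{(k)}}$. In particular, $t$ stays in $[0,10\tau]$.

We have $|F_j'|\le H$, $|F_j''|\le H^2$ and $\eta\le\zeta$. By part 1 of Lemma 6.3, each deviation $z_{j,i}-\bar\gamma y_{j,i}F_j(t)$ therefore changes by at most $C\eta H^2(\zeta+e^{-K})$ in one step. The deviations start at zero, so they remain below

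$$\iota=4C\tau H^2(\zeta+e^{-K}).$$

Take $\zeta$ to be a small enough inverse polynomial in $\tau$, and take the constant in $K\ge C\log\tau$ large enough. Then $\iota\le1$, and the bound in part 2 of Lemma 6.3 is at most $1/(16\tau)$. So the next iterate satisfies both conditions, and the induction continues. Theorem 5.1 and Lemma 6.1 complete the proof. ∎

### 6.4 Proof of Theorem 6.2

Assumption 3.1 asks for accuracy only on states that the comparator visits. The stages $j\le R$ can therefore be run much faster.

**Construction.** Let $q_\star=8\epsilon$ and $t_\star=u^\circ/(2q_\star)=\Theta(\tau)$. Place $R-1=\lfloor t_\star/(2\Delta)\rfloor$ consecutive intervals $I_1,\dots,I_{R-1}$ of length $\Delta$ in $[0,t_\star/2]$. Let $I_R=[t_\star/2,t_\star]$, and set $s_j=|I_j|/50$.

In stage $j\le R$, the exit is a prize of value $1$ if $b=y_{j,i}$, and the sink otherwise. All amplitudes in this stage equal a smooth bump $a_j(t)\in[0,2K]$. The bump vanishes outside $I_j$, equals $2K$ on the middle third of $I_j$, and satisfies $|a_j'|\le CK/|I_j|$ and $|a_j''|\le CK/|I_j|^2$. The last tree has input $\Phi(q_\star t)$.

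The distribution $\nu$ puts mass $1-\mu$ on the clock and spreads mass $\mu$ evenly over the decision states. Here $\mu$ is a small inverse polynomial in $\tau/\Delta$.

The logits in stages $j\le R$ have gradients of norm $O(K^{3/2}/\Delta)$ and Hessians of norm $O(K^2/\Delta^2)$. For the last tree these bounds are $O(\sqrt K)$ and $O(K)$, because its truncated input is $O(\tau)$ and $s_R=\Theta(\tau)$. We may thus take

$$\beta=CK^3/\Delta^2,\qquad B=\sqrt\beta,\qquad W=3\sqrt K,\qquad\kappa=4RKB^2/\mu .$$

**The best on-policy fit.** Call $\theta$ *regular* if $0\le t\le10\tau$ and key $j$ is read for every $j$ with $t\ge\max I_j$.

At a regular $\theta$, each tree in a stage $j\le R$ either has zero amplitude or has its key read. Its scores therefore have no $z$ component. The last tree and its timer cannot be reached from $\nu$. So the on-policy loss separates over the coordinates.

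The $z$ coordinates of its unconstrained minimizer equal those of $w_\theta$. For the $t$ coordinate, the clock has on-policy mass at least $1/(2H)$ and is fit exactly by the value $1$. The trees have total mass at most $\mu$. Hence this coordinate is $1+O(\mu HB^2)$.

At most one bump is nonzero at a time, and in the other stages $|\Delta Q(D_{j,i})|\le2^{-K}$. The squared norm of the minimizer is thus at most $4+K+RK4^{-K}\le W^2$. So it is also the constrained minimizer $w_\star$.

**Its transfer error.** An optimal policy from $\rho$ visits only the last tree, its timer and the final prize. On the timer, the residual of $w_\star$ is $O(\mu HB^2)$. By (10), the same holds on the tree when $t\ge t_\star$.

For $t\le t_\star$, Lemma 6.2 shows that $\Phi(q_\star t)$ and $\Phi'(q_\star t)$ are $O(e^{-u^\circ/4})=O(e^{-K})$, and (11) applies. With $\mu$ small enough, the transfer error at every regular $\theta$ is at most $\epsilon^2/(32H^2)$.

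**The iterates are regular.** Let $\zeta=\Delta/(1000\tau)$. The on-policy covariance is at least $\frac{\mu}{4HRK}I$. So for $\mu$ small enough, there is an inverse polynomial $\epsilon_1$ with the following property: at a regular iterate, an excess risk of at most $\epsilon_1$ implies $\|w^{(k)}-w_{\theta^{(k)}}\|_\infty\le\zeta$.

Suppose every excess risk is at most $\epsilon_1$, and argue by induction over the steps. Each step increases $t$ by between $0$ and $2\eta$, so $t\le10\tau$ by (4). Also $\eta\le\Delta/24$ by (4). Before $t$ passes $I_j$, at least $|I_j|/(8\eta)$ steps therefore begin in its middle third.

At those steps key $j-1$ is read, so

$$y_{j,i}\Delta Q(D_{j,i})\ge\gamma^{K+1}(1-e^{-2K})^K\ge\tfrac14 .$$

At every other step this quantity is nonnegative. Hence, once $t\ge\max I_j$,

$$y_{j,i}z_{j,i}\ge|I_j|/32-5\tau\zeta\ge s_j .$$

So every iterate is regular.

By Markov's inequality, some excess risk exceeds $\epsilon_1$ with probability at most $T\epsilon_{\rm stat}/\epsilon_1$. The transfer error is always at most $(H+BW)^2$. A small enough inverse polynomial $\epsilon_{\rm stat}$ therefore gives

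$$\epsilon_{\rm bias}\le\frac{\epsilon^2}{16H^2},\qquad\kappa H^3\epsilon_{\rm stat}\le\frac{\epsilon^2}{16}.$$

The right side of (3) is then at most $\epsilon$. Lemma 6.1 completes the proof. ∎

## 7 Discussion

For smooth policy classes, the need for on-policy data depends on where the compatible approximation is accurate. If it is accurate at every state, the iterates slow down in trajectory space as they improve, and about $H$ batches are necessary and sufficient. If it is accurate only under the comparator, the policy can keep changing quickly elsewhere, and only a quadratic saving is possible. In both cases importance weighting is close to optimal among all ways of re-using data.

The bounds are not exactly matched. They differ by a factor $\log n$ under Assumption 3.2, and by $\sqrt H\log^2n$ under Assumption 3.1.

The hard instances use nonlinear policy classes. They satisfy the approximation conditions along accurate NPG runs, which is what Theorems 3.1 and 5.1 require, but we do not claim that they do so at every $\theta\in\mathbb R^d$. Their reset distributions cover the comparator's features but not its states. Our results leave open how many rounds are needed when a class is compatible at every parameter, or when the density ratio to the comparator is bounded.

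## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021. arXiv:1908.00261.
- A. Barua, S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.
- I. Fatkhullin, A. Barakat, A. Kireeva, N. He. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. *ICML*, 2023.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
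- E. Johnson, C. Pike-Burke, P. Rebeschini. Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity. *ICLR*, 2024.
- S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- R. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 1959.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- Y. Liu, K. Zhang, T. Başar, W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*, 2020.
- A. Metelli, M. Papini, F. Faccio, M. Restelli. Policy optimization via importance sampling. *NeurIPS*, 2018.
- Z. Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840, 2024.
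- W. Mondal, V. Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. *AISTATS*, 2024.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- M. Papini, D. Binaghi, G. Canonaco, M. Pirotta, M. Restelli. Stochastic variance-reduced policy gradient. *ICML*, 2018.
- J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. *ICML*, 2015.
- J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
- V. Tkachuk, G. Weisz, Cs. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809, 2024.
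- R. Wang, D. Foster, S. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.
- Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690, 2021.
- G. Weisz, A. György, Cs. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811, 2023.
- L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.
- P. Xu, F. Gao, Q. Gu. An improved convergence analysis of stochastic variance-reduced policy gradient. *UAI*, 2019.
- R. Yuan, S. Du, R. Gower, A. Lazaric, L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*, 2023.
- Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

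## Appendix A: Proofs for Section 5

**Proof (of Lemma 5.3):** Write $\psi=\psi_\theta$, $\Lambda=\Sigma_\nu^\theta+\lambda I$ and $f=\Lambda^{-1/2}\psi$. Part 2 of Assumption 3.2, applied with $v=\Lambda^{-1}\psi$, gives $\|f\|_2^2\le\kappa$ at every state-action pair. Also, $\mathbb E_\nu(v\cdot f)^2\le1$ for every unit vector $v$.

Condition on $(s,a,\sigma)$. By (2) and Cauchy–Schwarz, $\mathbb E(\varrho G)^2\le7H^2$. Since $(x-M)_+\le x^2/(4M)$,

$$|\mathbb E[Y\mid s,a]-A^{\pi_\theta}(s,a)|\le\frac{2H^2}M=\frac{\zeta}{10\sqrt\kappa}.$$

Let $Z=Y-w_\theta\cdot\psi$. As $|w_\theta\cdot\psi|\le2H$, we have $\mathbb E[Z^2\mid s,a]\le64H^2$ and $|Z|\le4M$. The normal equations for $w_\theta$ state that $\mathbb E_\nu f\,(A^{\pi_\theta}-w_\theta\cdot\psi)=0$. Therefore $\|\mathbb E fZ\|_2\le\zeta/(10\sqrt\kappa)$.

Let $D=d+\log(1/p')$, and let $\widehat{\mathbb E}$ denote the empirical mean. Apply Bernstein's inequality to $(v\cdot f)^2$ and $(v\cdot f)Z$, for $v$ in a $1/4$-net of the unit sphere of size at most $9^d$. With probability at least $1-p'$,

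$$\|\widehat{\mathbb E}ff^\top-\mathbb Eff^\top\|\le C\Big(\sqrt{\frac{\kappa D}N}+\frac{\kappa D}N\Big)\le\frac12,$$

$$\|\widehat{\mathbb E}fZ-\mathbb EfZ\|_2\le C\Big(H\sqrt{\frac DN}+\frac{\sqrt\kappa MD}N\Big)\le\frac\zeta{10\sqrt\kappa}.$$

The first bound gives $\widehat{\mathbb E}\psi\psi^\top+\lambda I\succeq\Lambda/2$. The ridge solution satisfies

$$\hat w-w_\theta=(\widehat{\mathbb E}\psi\psi^\top+\lambda I)^{-1}(\widehat{\mathbb E}\psi Z-\lambda w_\theta).$$

Hence

$$\|\Lambda^{1/2}(\hat w-w_\theta)\|_2\le2\big(\|\widehat{\mathbb E}fZ\|_2+\sqrt\lambda\,W\big)\le\frac{3\zeta}{5\sqrt\kappa}.$$

Multiplying by $\|f\|_2\le\sqrt\kappa$ gives the first bound in (7). Dividing by $\sqrt\lambda$ gives $\|\hat w-w_\theta\|_2\le6W$, which implies the second. ∎
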